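# Stability of Tracked Secant Updates in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decentralized quasi-Newton methods build their matrices from differences of the gradient tracking variable. We ask when these matrices settle, and how fast the method then converges. Under mild conditions, settling forces the damped Newton rate $1-\alpha$, where $\alpha$ is the stepsize. Whether it occurs is decided by a linear system that a small stepsize does not stabilize. We find sharp network thresholds for five tracking schemes. Below them, the BFGS matrices almost never settle, even when all nodes have the same Hessian. We then show that updating less often removes the instability on every connected network. With spaced updates, unsafeguarded BFGS attains the rate $1-\alpha$ with a stepsize independent of the condition number.

## 1. INTRODUCTION

Consider $n\ge2$ nodes of a connected undirected network that jointly solve
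$$\min_{z\in\mathbb R^p}F(z)=\frac1n\sum_{i=1}^nf_i(z),$$
where only node $i$ has access to $f_i$. The framework UDOA of Wu and Wang [1] describes many methods for this problem by
$$x^{t+1}=Ax^t-\alpha BH^tv^t,\qquad v^{t+1}=Cv^t+D(g^{t+1}-g^t).\tag{1.1}$$
Here $g^t$ stacks the local gradients, $A,B,C,D$ are mixing matrices, and $H^t=\operatorname{diag}(H_i^t)$. The memoryless methods of [1, 4] and the method DQN [2] update $H_i^t$ from the *tracked pair*
$$s^t=x^{t+1}-x^t,\qquad y^t=v^{t+1}-v^t.$$
Unless a safeguard intervenes, they impose the secant equation $H^{t+1}y^t=s^t$.

The analyses in [1–5] use these matrices through bounds that are assumed or enforced. They therefore do not distinguish a secant update from an arbitrary bounded preconditioner. Faster rates are known when Hessians are available. Liu et al. [6] obtain a local rate independent of the condition number by exchanging compressed Hessians. Das et al. [7] obtain a rate close to $1-\alpha$ when the local Hessians are similar. For $H^t=I$, Tian et al. [8] determine exact worst-case rates.

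A tracked pair is not a secant pair of any fixed function. It depends on the steps of the other nodes, and hence on their matrices. *Is this feedback stable when the stepsize is small, and what do the matrices learn from it?* To our knowledge, this question has not been studied. Our contributions are as follows.

1. We show that settling matrices produce the rate $1-\alpha$ and learn an explicit, biased Hessian along the direction of motion. A single spectral radius decides whether this regime attracts nearby runs or is avoided by almost all runs.
2. We compute sharp thresholds for the five schemes in Table 1. For the adapt-then-combine (ATC) scheme, we also give an exact criterion for unequal Hessians. We further show that the memoryless SR1 method of [1] can be locally faster than ATC gradient tracking with any stepsize, by an unbounded factor.
3. We prove that BFGS needs no safeguard when its updates are sufficiently spaced. From a scaled identity matrix, it reaches an asymptotic rate independent of the condition number. Unlike [6, 7], it evaluates no Hessians, and it does not require them to be similar.

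Several techniques are borrowed. Theorem 2.4 is modeled on the Dennis–Moré characterization [11], and the modal decomposition is standard [8]. The measure-zero argument follows the strategy of [13]. The Frobenius potential comes from [10], and the accompanying $\ell^2$ feedback argument is familiar from adaptive control [14]. Spaced updates were used for stochastic optimization in [12].

Section 2 contains the results and proofs, Section 3 gives examples, and Section 4 concludes.

### 1.1. Notation

Let $J=\mathbf 1_n\otimes I_p$ and $M=JJ^{\sf T}/n$. For $x\in\mathbb R^{np}$, write $\bar x=J^{\sf T}x/n$ and $x_\perp=x-Mx$. Norms are Euclidean or spectral unless marked otherwise. The matrix $W=\tilde W\otimes I_p$ is a symmetric mixing matrix, and $\lambda_n$ is its smallest eigenvalue. Throughout, $r=1-\alpha$.

## 2. STABILITY ANALYSIS, SHARP THRESHOLDS, AND SPACED UPDATES

The following assumptions are in force throughout.

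**Assumption 1.** $F$ has a stationary point, translated to $0$, near which each $f_i$ has a Lipschitz Hessian. The matrices $Q_i=\nabla^2f_i(0)$ have mean $\bar Q\succ0$. We set $Q=\operatorname{diag}(Q_i)$.

**Assumption 2.** Each of $A,B,C,D$ is the Kronecker product of a symmetric doubly stochastic matrix with $I_p$. Moreover, $Mv^0=Mg^0$ and $0<\alpha<1-\sigma$, where $\sigma=\max\{\|A-M\|,\|C-M\|\}$.

It follows that $Mv^t=Mg^t$ for all $t$.

**Definition 2.1.** A *secant rule* is a locally Lipschitz map $\Phi(H,s,y)$ with symmetric values, defined for $(s,y)$ in an open set. It is invariant under $(s,y)\mapsto(cs,cy)$ for $c\ne0$, and it satisfies
$$\Phi(H,s,y)y=s,\qquad \Phi(\Phi(H,s,y),s,y)=\Phi(H,s,y).$$

One example is BFGS:
$$\Phi(H,s,y)=V^{\sf T}HV+\frac{ss^{\sf T}}{s^{\sf T}y},\qquad V=I-\frac{ys^{\sf T}}{s^{\sf T}y}.$$
Two others are the memoryless rules of [1], without their safeguards. Memoryless BFGS replaces $H$ in this formula by $(s^{\sf T}y/\|y\|^2)I$. Memoryless SR1 returns $I+(s-y)(s-y)^{\sf T}/((s-y)^{\sf T}y)$. For $p=1$, every secant rule returns $s/y$.

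Until Subsection 2.4, we take $H_i^{t+1}=\Phi(H_i^t,s_i^t,y_i^t)$ at every iteration.

**Table 1.** Five schemes with $A=C=W$, and their thresholds. Here $\varpi$ is the real root of $\varpi^3=\varpi+1$.

| Scheme | $B$ | $D$ | Threshold $\lambda_*$ |
|---|---|---|---|
| Non-ATC | $I$ | $I$ | $\sqrt5-2\approx0.236$ |
| Semi-ATC I | $I$ | $W$ | $0$ |
| ATC | $W$ | $W$ | $2-\sqrt5\approx-0.236$ |
| Semi-ATC II | $W$ | $I$ | $1-\varpi\approx-0.325$ |
| DQN | $W^2$ | $W$ | $(1-\sqrt5)/2\approx-0.618$ |

### 2.1. The Lifted Iteration

Define $K\in\mathbb R^{np\times p}$ by
$$(C-rI)K=\alpha DQJ.\tag{2.1}$$
Its blocks $K_i$ are linear combinations of the $Q_j$, so they are symmetric. Their mean is $\bar Q$, and $K_i=\bar Q+O(\alpha)$. If all $Q_i$ agree, then $K_i=\bar Q$.

For $u=(x,v,d)$, define the linear map $L(H)u=(x^+,v^+,d^+)$ by
$$x^+=Ax-Bd,\quad v^+=Cv+DQ(x^+-x),\quad d^+=H(v^+-rv)-r(x^+-x).\tag{2.2}$$
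Let $\mathcal X=\{u:Mv=MQx\}$ and $\tau(u)=u-(J\bar x,K\bar x,\alpha J\bar x)$. The pair $(\bar x,\tau)$ gives coordinates on $\mathcal X$.

**Lemma 2.2.** *Let $u^t=(x^t,v^t,\alpha H^tv^t)$. For quadratic $f_i$, we have $u^t\in\mathcal X$ and $u^{t+1}=L(H^{t+1})u^t$. On $\mathcal X$, the map $L(H)$ has the form*
$$\bar x^+=r\bar x+\ell(\tau),\qquad \tau^+=T(H)\tau,\tag{2.3}$$
*where $\ell$ is linear and independent of $H$, and $T(H)$ is affine in $H$. Furthermore,*
$$\det(zI-L(H))=(z-1)^p(z-r)^p\det(zI-T(H)).\tag{2.4}$$

*Proof.* Since $\alpha v^{t+1}=v^{t+1}-rv^t-ry^t$, the secant equation gives
$$\alpha H^{t+1}v^{t+1}=H^{t+1}(v^{t+1}-rv^t)-rs^t.$$
This proves the recursion. By (2.1), $L(H)$ multiplies every vector $(J\zeta,K\zeta,\alpha J\zeta)$ by $r$, which gives (2.3). Finally, $L(H)$ conserves $M(v-Qx)$, which accounts for the factor $(z-1)^p$. ∎

In (2.2), the matrix $H$ is no longer multiplied by $\alpha$. This is why a small stepsize need not stabilize the matrices. We write $\varrho(H)$ for the spectral radius of $T(H)$, and set $\tau^t=\tau(u^t)$.

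**Definition 2.3.** A *Newton ray* is a pair $(\zeta,H^*)$ with $\zeta\ne0$, $H^*\succ0$, and $\Phi(H_i^*,\zeta,K_i\zeta)=H_i^*$ for all $i$.

For quadratics, a Newton ray gives the exact run $x^t=r^tJ\zeta$, $v^t=r^tK\zeta$, $H^t=H^*$. Along it, every node takes the damped Newton step of $F$. The next theorem shows that settling matrices force this behavior.

**Theorem 2.4.** *Consider a scheme of Table 1 with $W$ nonsingular and $Q_i\succeq\mu I\succ0$. Let $\psi>0$ and*
$$\alpha<\tfrac12(1-\sigma)\min\{1,\psi\mu/\|W^{-1}\|\}.$$
*Suppose that $0\ne(x^t,v^t)\to0$, that $H^t$ is bounded with $H^t\succeq\psi I$ for large $t$, and that $H^{t+1}-H^t\to0$. Then $\tau^t=o(\|\bar x^t\|)$. In particular,*
$$\frac{\|\bar x^{t+1}\|}{\|\bar x^t\|}\to1-\alpha,\qquad x^t_\perp=o(\|\bar x^t\|),\qquad y_i^t=K_is_i^t+o(\|s_i^t\|).$$

*Proof.* Put $q^t=(x^t,v^t)$, and take any subsequence along which $H^t\to H$ and $q^t/\|q^t\|\to q$. Let $G$ be the linearization of (1.1) with this fixed $H$, restricted to $\{Mv=MQx\}$. Along the subsequence, $q^{t+k}/\|q^t\|\to G^kq$ for each $k$.

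The map $G-I$ is injective. Indeed, a fixed point has $v=J\bar v$, and averaging the first equation of (1.1) gives $\bar v=0$. Then $x=J\bar x$ and $\bar Q\bar x=0$.

Hence $\mathcal V=\operatorname{span}\{G^kq:k\ge0\}$ satisfies $(G-I)\mathcal V=\mathcal V$. Passing to the limit in the secant equation shows that $x=Hv$ on $(G-I)\mathcal V$, and so on $\mathcal V$. Thus $x$ determines each element of $\mathcal V$, and $G$ acts on $x$ as the symmetric matrix $W-\alpha B$. Consequently $\mathcal V$ is spanned by real eigenvectors of $G$.

Let $(x,v)$ be one of them, with eigenvalue $z$. The maps $\lambda\mapsto\lambda-\alpha\lambda^j$, $j=0,1,2$, are injective on $[-1,1]$. Therefore $Wx=\lambda x$, $Bx=\beta x$ and $Dx=\delta x$ for some scalars, with $z=\lambda-\alpha\beta$. Multiplying $(zI-W)v=(z-1)DQx$ by $x^{\sf T}$ gives
$$\alpha\beta\,x^{\sf T}H^{-1}x=(1-z)\delta\,x^{\sf T}Qx.$$
If $\lambda\ne1$, then $1-z\ge(1-\sigma)/2$ and $|\delta|\ge1/\|W^{-1}\|$, which contradicts the bound on $\alpha$. So $x=J\zeta$ and $z=r$, and (2.1) gives $v=K\zeta$.

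Every limit therefore has the form $q=(J\zeta,K\zeta)$ with $HK\zeta=J\zeta$. This proves the claims. ∎

### 2.2. Attraction and Repulsion

We now show that stability is decided by comparing $\varrho$ with $r$.

**Theorem 2.5.** *Let $(\zeta,H^*)$ be a Newton ray of any secant rule, with $\varrho(H^*)<r$. There is $\epsilon>0$ with the following property. Suppose that, at some time, $(x/c,v/c,H)$ is within $\epsilon$ of $(J\zeta,K\zeta,H^*)$ for some $c\in(0,\epsilon)$. Then all later updates are defined, $H^t$ converges to a positive definite limit, and*
$$x^t=r^t\big(J\zeta'+O(q^t)\big)$$
*for some $\zeta'\ne0$ and $q<1$. For quadratics, any $c>0$ is allowed.*

*Proof.* Start the clock at the given time and put $\hat u^t=u^t/(cr^t)$. Choose $q\in(r,1)$ and a norm in which $\|T(H)\|\le qr$ near $H^*$.

While $(\hat u^t,H^{t+1})$ stays in a fixed small neighborhood of its value on the ray, Lemma 2.2 and Taylor's theorem give
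$$\hat u^{t+1}=r^{-1}L(H^{t+1})\hat u^t+O(cr^t),\qquad \operatorname{dist}(\hat u^t,\mathcal X)=O(cr^t).$$
Both errors vanish for quadratics. By (2.3), $\tau(\hat u^t)$ and $\hat u^{t+1}-\hat u^t$ are $O(\epsilon q^t)$.

The scaled pair $(s^t,y^t)/(cr^t)$ is a fixed linear function of $\hat u^t$, up to $O(cr^t)$. Hence $H^1=H^*+O(\epsilon)$. For $t\ge1$, Definition 2.1 gives
$$H_i^{t+1}-H_i^t=\Phi(H_i^t,s_i^t,y_i^t)-\Phi(H_i^t,s_i^{t-1},y_i^{t-1})=O(\epsilon q^t).$$
This bound uses the increments of $\hat u$ only up to time $t$, so it is available before $\hat u^{t+1}$ is estimated. All increments sum to $O(\epsilon)$. For small $\epsilon$, induction shows that the neighborhood is never left, and the conclusions follow. ∎

Below, *almost all data* refers to Lebesgue measure on $x^0$, the symmetric blocks $H_i^0$, and the linear coefficients of the quadratics $f_i$. The Hessians are fixed and $v^0=g^0$. The two BFGS formulas are applied whenever $s_i^{\sf T}y_i\ne0$.

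**Theorem 2.6.** *Let the $f_i$ be quadratic, let $B,C$ be nonsingular, and let $\Phi$ be BFGS or memoryless BFGS. For almost all data, the following two properties do not both hold:*

1. $\tau^t=o(\|\bar x^t\|)$;
2. $H^t\to H^\infty\succ0$ *with* $\varrho(H^\infty)>r$.

*Proof.* We first treat BFGS, whose state is $(x,v,H)$ with $Mv=MQx$. The data map linearly onto this state space.

**Step I: trapped states form a null set.** Fix $H^*\succ0$ with $\varrho(H^*)>r$. Choose an invariant splitting $\tau=\tau_s+\tau_u$, adapted norms, and numbers $1<\Lambda_1<\Lambda_2$ such that $T(H^*)/r$ has norm at most $\Lambda_1$ on the first part and expands the nontrivial second part by at least $\Lambda_2$.

Let $Z$ be the Borel set of states whose entire orbit satisfies
$$\|H^t-H^*\|\le\epsilon,\qquad \|\tau^t\|\le\epsilon\|\bar x^t\|.$$
We choose $\theta>0$ small, and then $\epsilon\ll\theta^2$. Implied constants depend on neither.

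Take two orbits in $Z$. Let $\Delta$ denote their difference and let $N_t$ be $\|\bar x^t\|$ on the first orbit. With $\|X\|_*=\|(H^*)^{-1/2}X(H^*)^{-1/2}\|$, set
$$a_t=\frac{\|\Delta\tau_u^t\|}{N_t},\qquad b_t=\max\Big\{\frac{\|\Delta\tau_s^t\|}{N_t},\ \frac{\theta\|\Delta\bar x^t\|}{N_t},\ \theta^2\|\Delta H^t\|_*\Big\}.$$
Suppose $b_t\le a_t$. Then $a_t\le O(\epsilon)(2+a_t/\theta)$, so $a_t=O(\epsilon)$.

On both orbits, $s_i^t=-\alpha\bar x^t+O(\epsilon N_t)$ and $s_i^t=H_i^{t+1}y_i^t$. Thus $(H_i^*)^{1/2}V(H_i^*)^{-1/2}$ is within $O(\epsilon)$ of an orthogonal projection. Also, BFGS is uniformly Lipschitz in the pairs divided by $N_t$. It follows that
$$\|\Delta H^{t+1}\|_*\le(1+O(\epsilon))\|\Delta H^t\|_*+O(a_t/\theta).$$
By (2.3), we have $N_{t+1}=(r+O(\epsilon))N_t$ and
$$\Delta\bar x^{t+1}=r\Delta\bar x^t+O(a_tN_t),\qquad \Delta\tau^{t+1}=T(H^*)\Delta\tau^t+O(\epsilon\theta^{-2}a_tN_t).$$
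Therefore
$$b_{t+1}\le\tfrac12(\Lambda_1+\Lambda_2)a_t\le a_{t+1}.$$
Since $a_t$ remains bounded, no two points of $Z$ satisfy $b_0<a_0$.

At a point of $Z$, each $\|v_i\|$ is comparable to $N_0$. We can therefore vary the state so that, to first order, $\tau_u$ changes, $\bar x$ and $\tau_s$ do not, and $H$ changes by $O(a_0)$. This direction has $b_0<a_0$, and so does an open cone around it. Hence $Z$ has no Lebesgue density point and is null.

The limits in property 2 are covered by countably many balls of radius $\epsilon(H^*)/2$. A run with both properties eventually enters one of the corresponding sets $Z$.

**Step II: preimages of null sets are null.** The iteration is rational, so it suffices to show that its image has an interior point. By Sard's theorem, it is then a local diffeomorphism outside a null set.

Choose $v^+=\varphi\otimes e$ such that $v^+$, $C^{-1}v^+$ and $y_0=(I-C^{-1})v^+$ have no zero block. Choose a compatible $x^+$, and let $H^+=hI$ with $h>0$ small. For every nearby target state, solve
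$$y=y_0+C^{-1}DQs,\qquad s=H^+y.\tag{2.5}$$
Put $x=x^+-s$, $v=v^+-y$ and $d=B^{-1}(Ax-x^+)$. Then $s_i^{\sf T}y_i\ne0$ and $s_i^{\sf T}v_i\ne0$. There is thus a vector $w_i$ for which $H_i=H_i^++w_is_i^{\sf T}+s_iw_i^{\sf T}$ satisfies $\alpha H_iv_i=d_i$. Since $V^{\sf T}s_i=0$, BFGS maps $H_i$ to $H_i^+$. So every nearby target has a preimage.

**Step III: memoryless BFGS.** Now the state is $u\in\mathcal X$, and the map from data to $u^0$ is a submersion almost everywhere. Step I applies without the last entry of $b_t$.

For Step II, use the linear coordinates $(x^+,v^+,s)$ for $u$, with the same $v^+$. Then $v_i^+=c_iy_{0,i}$ with $c_i\ne0$. Put $s=h\hat s$. The rule is homogeneous of degree one in $s$, so the first equation of (2.5) gives
$$d_i^+/h\to\alpha c_i\hat s_i\qquad(h\to0)$$
in $C^1$ near $\hat s=y_0$. The Jacobian of the iteration is therefore not identically singular. ∎

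### 2.3. Sharp Thresholds

Consider a scheme of Table 1 with all $Q_i=\bar Q$. Let $\tilde W\varphi=\lambda\varphi$, and let $\beta,\delta$ be the corresponding eigenvalues of $B,D$. Suppose that $H_i\bar Q\zeta=h\zeta$ for every $i$. Then $L(H)$ preserves the span of
$$(\varphi\otimes\zeta,0,0),\qquad(0,\varphi\otimes\bar Q\zeta,0),\qquad(0,0,\varphi\otimes\zeta).$$
By (2.2), its characteristic polynomial on this span is
$$\pi(z)=\big[z(z-\lambda)-r\beta(z-1)\big](z-\lambda)+h\beta\delta(z-r)(z-1).\tag{2.6}$$
For $\lambda=1$, this equals $(z-1)(z-r)(z-1+h)$.

**Theorem 2.7.** *Consider a scheme of Table 1 with $W$ nonsingular and all $Q_i=\bar Q$.*

*(a) If $\lambda_n>\lambda_*$, then $\varrho(I_n\otimes\bar Q^{-1})<r$ for all small $\alpha$. Every Newton ray with this matrix attracts in the sense of Theorem 2.5.*

*(b) Let $\lambda_n<\lambda_*$, let the $f_i$ be quadratic, and use BFGS or memoryless BFGS. Fix $\psi>0$. For every sufficiently small $\alpha$, the data for which $(x^t,v^t)\to0$ and $H^t$ converges to a limit $\succeq\psi I$ form a null set.*

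*Proof.* We first apply Lemma A.1 to (2.6) with $r=h=1$ and $|\lambda|<1$. In every case $\pi(1)=(1-\lambda)^2>0$.

**Case I: $\delta=\lambda$.** Here $\pi(z)=z[(z-\lambda)^2-\beta(1-\lambda)(z-1)]$. Its roots lie in the open unit disc exactly when
$$(1+\lambda)^2+2\beta(1-\lambda)>0\quad\text{and}\quad\beta<1+\lambda.$$
For $\beta=1,\lambda,\lambda^2$, these conditions reduce to $\lambda>0$, $1+4\lambda-\lambda^2>0$, and $\lambda^2<1+\lambda$, respectively.

**Case II: $\delta=1$.** Here $\pi(z)=z(z-\lambda)^2-\beta(1-\lambda)(z-1)$. The conditions are
$$(1+\lambda)^2>2\beta(1-\lambda),\qquad|\beta|(1-\lambda)<1,\qquad1+\lambda+\beta(1-2\lambda)>\beta^2(1-\lambda).$$
For $\beta=1$, they reduce to $\lambda^2+4\lambda>1$. For $\beta=\lambda$, they reduce to $(1-\lambda)^3<(1-\lambda)+1$.

These are the five thresholds. When $\lambda<\lambda_*$, one inequality is strictly reversed, so some root has modulus greater than one. Part (a) follows from (2.4) and continuity in $\alpha$.

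For (b), take such a convergent run. Theorem 2.4, applied with $\psi/2$, gives $\tau^t=o(\|\bar x^t\|)$. Any limit point $\zeta$ of $\bar x^t/\|\bar x^t\|$ then satisfies $H_i^\infty\bar Q\zeta=\zeta$ for all $i$. Taking $h=1$ and $\lambda=\lambda_n$ in (2.6) shows that $\varrho(H^\infty)>1$ for small $\alpha$. Theorem 2.6 completes the proof. ∎

For ATC, choosing $W\succ0$ avoids this threshold. Unequal Hessians then impose a second one.

**Theorem 2.8.** *Consider ATC with $W\succ0$ and $Q_i\succeq\bar Q/2$. Let $H_i^*=K_i^{-1}$, and set*
$$\hat Q=\operatorname{diag}(\bar Q^{-1/2}Q_i\bar Q^{-1/2}),\qquad S=(I+W)(I+3W)-4W\hat QW.$$
*If $S\succ0$, then $\varrho(H^*)<r$ for all small $\alpha$. If $S$ has a negative eigenvalue, then $\varrho(H^*)>1$ for all small $\alpha$.*

*In particular, $\bar Q/2\preceq Q_i\preceq2\bar Q$ guarantees stability for every $W\succ0$. The upper factor $2$ cannot be increased uniformly over networks.*

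*Proof.* Change coordinates so that $\bar Q=I$. By (2.4) and continuity, it suffices to study $\alpha=0$ and $H^*=I$. Eliminating $v,d$ from (2.2) gives $\det(zI-L)=\det(W^2R(z))$, where
$$R(z)=z^3W^{-2}-3z^2W^{-1}+z(2I+W^{-1})-I+(z-1)^2\hat Q.$$
Split this matrix along $\operatorname{range}J$ and its orthogonal complement. The first diagonal block is $z(z-1)^2I$, and the off-diagonal blocks are $O((z-1)^2)$. The second diagonal block is invertible at $z=1$. So $1$ is a root of multiplicity exactly $2p$, and it is removed in (2.4).

Suppose $S\succ0$ and $R(z)x=0$, where $z\ne1$ and $x$ is a complex unit vector. If $x=Mx$, then $z=0$. Otherwise put
$$m_j=x^*W^{-j}x,\quad q=x^*\hat Qx,\quad a=m_1-1>0,\quad b=m_2-2m_1+1>0.$$
Then $z$ is a root of the real cubic
$$P(z)=m_2z^3+(q-3m_1)z^2+(2+m_1-2q)z+q-1.$$
We check the conditions of Lemma A.1. First, $P(1)=b>0$. Next, $S\succ0$ gives $-P(-1)=m_2+4m_1+3-4q>0$. Together with $q\ge1/2$ and $3m_2-4m_1+1=2a+3b>0$, this yields $|q-1|<m_2$. The last expression in the lemma equals
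$$m_2(a+b)+(q-1)(a+2b)\ge a/2>0.$$
Hence $|z|<1$.

If $S$ has a negative eigenvalue, then $R(-1)=-W^{-1}SW^{-1}$ has a positive one. Since $R(z)\prec0$ as $z\to-\infty$, the matrix $R(z)$ is singular at some $z<-1$.

Finally, let $\hat Q\preceq2I$. Then $m_2+4m_1+3>8\ge4q$ when $x\ne Mx$, while $q=1$ when $x=Mx$. So $S\succ0$. If instead $\hat Q$ has an eigenvalue above $2$, then $S$ has a negative eigenvalue whenever $W$ is close enough to $I$. ∎

For memoryless SR1, we can give an explicit range of stepsizes.

**Theorem 2.9.** *Consider ATC with $W\succ0$ and all $Q_i=\bar Q$, where $\mu I\preceq\bar Q\prec I$. If $\alpha<\min\{\mu,1-\sigma\}$, then every $\zeta\ne0$ defines a Newton ray of memoryless SR1 with $\varrho(H^*)<r$.*

*Proof.* Put $E=\bar Q^{-1}-I\succ0$ and $y=\bar Q\zeta$. Every node has the same matrix
$$H_i^*=I+\frac{Eyy^{\sf T}E}{y^{\sf T}Ey},\qquad I\preceq H_i^*\preceq\bar Q^{-1}.$$
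The eigenvalues $h$ of $H_i^*\bar Q$ thus lie in $[\mu,1]$. In particular, $0\le1-h<r$.

It remains to treat $0<\lambda<r$. With $l=\lambda/r$ and $k=(1-h)l^2$, formula (2.6) becomes
$$r^{-3}\pi(rz)=z^3-\big((2+r-\lambda)l+rk\big)z^2+\big(l+(1+r)k\big)z-k.$$
Each condition of Lemma A.1 defines an interval in $k$, because the only quadratic expression has leading coefficient $r-1<0$. So it suffices to check $h=0$ and $h=1$. There $\pi$ equals
$$(z-\lambda)\big(z^2-(1+r)\lambda z+r\lambda\big)\quad\text{and}\quad z\big(z^2-(2+r-\lambda)\lambda z+r\lambda\big).$$
Both quadratic factors have the form $z^2-cz+r\lambda$ with $0<c<r+\lambda$ and $r\lambda<r^2$. Their roots therefore have modulus below $r$. ∎

Thus any rate between $\max\{1-\mu,\sigma\}$ and $1$ is locally attainable. This separation of objective and network is known for NIDS [9], which lies outside UDOA.

### 2.4. Spaced BFGS Updates

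We now let the tracking variable relax between updates. In *spaced BFGS*, node $i$ applies BFGS to its latest pair $(s_i^t,y_i^t)$ when $m$ divides $t+1$. Otherwise it keeps its matrix. There is no safeguard and no extra communication.

The method is invariant under linear changes of coordinates, so we state the result in coordinates where $\bar Q=I$.

**Theorem 2.10.** *Let $\chi,\kappa\ge1$, and suppose that $\bar x^0\ne0$ and*
$$\|Q_i\|\le\chi,\qquad\kappa^{-1}I\preceq H_i^0\preceq I,\qquad\|x^0_\perp\|+\|v^0_\perp\|\le\chi\|\bar x^0\|.$$
*There is $\alpha_0>0$, independent of $\kappa$ and with $1/\alpha_0$ polynomial in $n,p,\chi,1/(1-\sigma)$, such that the following holds. Let*
$$\alpha\le\alpha_0,\qquad m\ge1+\frac{16}{1-\sigma}\ln\frac\kappa\alpha.$$
*If the $f_i$ are quadratic, then every pair used by spaced BFGS has $s_i^{\sf T}y_i>0$, the matrices satisfy $(6\kappa)^{-1}I\preceq H^t\preceq5\sqrt{np}\,I$, and*
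$$\sum_{t\ge0}\frac{\|\bar x^{t+1}-(1-\alpha)\bar x^t\|^2+\|x_\perp^t\|^2}{\|\bar x^t\|^2}<\infty.\tag{2.7}$$
*In particular, $\|x^{t+1}\|/\|x^t\|\to1-\alpha$. For general $f_i$, the same holds when $\|\bar x^0\|$ is sufficiently small.*

In the original coordinates, the choice $H_i^0=I/\lambda_{\max}(\bar Q)$ makes $\kappa$ the condition number of $\bar Q$. For convex $f_i$, the normalized Hessians always satisfy $\|Q_i\|\le n$. The bound on the initial disagreement can be met by preliminary averaging of $x^0$ and then $v^0$.

*Proof.* Put $\gamma=1-\sigma$. In Steps I–IV, the symbols $\lesssim$ and $O(\cdot)$ and the constants $c_j$ involve only polynomial factors in $n,p,\chi,1/\gamma$. We take $\alpha$ below the reciprocals of finitely many such factors.

Since $K=J+O(\alpha)$, we have $I/2\preceq K_i\preceq2I$. Set $\hat H_i=K_i^{1/2}H_iK_i^{1/2}$, and call the times $km,\dots,km+m-1$ *epoch $k$*. We prove by induction over epochs that
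$$\sum_i\|\hat H_i-I\|_F^2\le np+1,\qquad0\prec\hat H_i^{-1}\preceq(2\kappa+1)I.\tag{2.8}$$
Initially these bounds hold with $np$ and $2\kappa$. They imply the stated bounds on $H^t$. We first assume that the $f_i$ are quadratic.

**Step I: one iteration with fixed matrices.** For $(x,v)$ with $Mv=MQx$, define
$$e=(HK-J)\bar x,\quad w=(v-K\bar x)_\perp,\quad\omega=\|x_\perp\|+\frac{\gamma}{4\chi}\|w\|,\quad b=\|e\|+\omega.$$
Then $v-K\bar x=O(\omega)$ and $Hv=J\bar x+O(b)$. By (1.1) and (2.1),
$$x_\perp^+=Ax_\perp+O(\alpha b),\qquad w^+=Cw+\big(DQ(A-I)x_\perp\big)_\perp+O(\alpha b).$$
Hence, for some $c_0$,
$$\omega^+\le(1-\tfrac\gamma2)\omega+c_0\alpha b,\qquad\|e^+-e\|\le c_0\alpha b,\qquad\|\bar x^+-r\bar x\|\le c_0\alpha b.\tag{2.9}$$
With $\xi=8c_0\alpha/\gamma\le1/2$ and $\rho=1-\gamma/8$, these inequalities give
$$\omega^+-\xi\|e^+\|\le(1-\tfrac\gamma4)(\omega-\xi\|e\|),\qquad\|e^+\|-\omega^+\ge\rho(\|e\|-\omega).\tag{2.10}$$

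Initially $\omega\le c_1\|\bar x\|$ for some $c_1\ge1$. Whenever this holds, (2.9) gives
$$\|\bar x^+\|\ge\rho\|\bar x\|,\qquad\omega^+\le(1-\tfrac\gamma4)c_1\|\bar x\|.$$
Since $\omega$ does not involve $H$, the inequality $\omega\le c_1\|\bar x\|$ persists across updates, with a strict margin. In particular, $b\lesssim\|\bar x\|$ throughout.

**Step II: the pair controls the state.** Within an epoch, $(s,y)$ obeys the same linear recursion as $(x,v)$. Denote its associated quantities by $e',\omega',b'$. They satisfy (2.10), and $b'\lesssim b$. We claim that
$$\|\alpha\bar x+\bar s\|+\alpha b\lesssim\kappa b'.\tag{2.11}$$

We have $s=J\bar s+O(\omega')$ and $y=K\bar s+O(\omega')$. Also, $(I-C)v=DQs-y$, and (2.1) gives $\alpha(DQJ-K)=(C-I)K$. Thus $(I-C)(\alpha v+K\bar s)=O(\omega')$, so
$$\alpha v+K\bar s=J\nu+O(\omega')$$
for some $\nu\in\mathbb R^p$. Multiply by $H$ and average. The mean of $\alpha Hv$ is $-\bar s$, so $(n^{-1}\sum_iH_i)\nu=O(b')$. Therefore
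$$\alpha v=-K\bar s+O(\kappa b').$$
It follows that $(I-A)x=-s-\alpha BHv=O(\kappa b')$, and so $x_\perp=O(\kappa b')$. Since $\bar v=\bar x+O(\|x_\perp\|)$, we obtain $\alpha\bar x=-\bar s+O(\kappa b')$. Substituting these relations into $e$ and $w$ proves (2.11).

**Step III: the error of the pair used in an update.** At the last time of epoch $k$, put $N=\|\bar x\|$ and $R_k=b/N$. Set $R_{-1}=1$.

At the first time of the epoch, (2.9) gives $\omega\lesssim R_{k-1}\|\bar x\|$. Step I and the second inequality of (2.10) then yield
$$b^{km}\lesssim\rho^{1-m}(R_k+R_{k-1})N.\tag{2.12}$$
Our choice of $m$ ensures that $((1-\gamma/4)/\rho)^{m-1}\le\alpha^2/\kappa^2$. Apply the first inequality of (2.10) to $(s,y)$. At the last time of the epoch, this gives
$$\omega'\lesssim\alpha\|e'\|+\frac{\alpha^2}{\kappa^2}(R_k+R_{k-1})N.\tag{2.13}$$
Here $R_k,R_{k-1}\lesssim1$ and $\|e'\|\lesssim\|\bar s\|$. Combining (2.9), (2.11) and (2.13), and absorbing a term $O(\alpha^2N)$, we get
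$$\alpha N/\kappa\lesssim\|\bar s\|\lesssim\alpha N.$$

We may therefore define $a_k=\|e'\|/\|\bar s\|$ and $\eta_k=\omega'/\|\bar s\|$ at this time. Relations (2.11) and (2.13) become
$$R_k\lesssim\kappa(a_k+\eta_k),\qquad\eta_k\lesssim\alpha a_k+\frac\alpha\kappa(R_k+R_{k-1}).\tag{2.14}$$
The factors $\kappa$ cancel on substitution. Squaring, summing and absorbing the terms in $\eta_j$ gives
$$\eta_k\lesssim\alpha,\qquad\sum_{j\le k}\eta_j^2\lesssim\alpha^2\Big(1+\sum_{j\le k}a_j^2\Big).\tag{2.15}$$

**Step IV: closing the induction.** The matrix $\hat H_i$ undergoes a BFGS update with $\hat s_i=K_i^{1/2}s_i$ and $\hat y_i=K_i^{-1/2}y_i$. The norm $\|\hat s_i\|$ is comparable to $\|\bar s\|$, and
$$\|\hat y_i-\hat s_i\|\lesssim\eta_k\|\hat s_i\|,\qquad(\hat H_i-I)\hat s_i=K_i^{1/2}e_i'+O(\omega').$$
Lemma A.2 shows that the pair has positive curvature. Summing its first inequality and using (2.15), we obtain after epoch $k$
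$$\sum_i\|\hat H_i-I\|_F^2\le np-\frac1{c_2}\sum_{j\le k}a_j^2+O\Big(\sum_{j\le k}\eta_j^2\Big)\le np+O(\alpha^2)-\frac1{2c_2}\sum_{j\le k}a_j^2.$$
This proves the first bound in (2.8). It also gives $\sum a_j^2\lesssim1$ and $\sum\eta_j^2\lesssim\alpha^2$. The second inequality of Lemma A.2 now gives $\hat H_i^{-1}\preceq(2\kappa+O(\alpha^2))I$, which completes the induction.

By (2.14), the sequence $R_k$ is square summable. By (2.9) and (2.12), the ratio $b/\|\bar x\|$ in epoch $k$ is at most a multiple of $R_k+R_{k-1}$, with a factor depending on $m$ but not on $k$. This proves (2.7).

**Step V: nonquadratic functions.** In this step, constants $c$ may depend on everything except $k$ and the initial state. Compare epoch $k$ with the quadratic run that has the same matrices and starting state, after correcting the mean of $v$ so that $Mv=MQx$. Define $R_k,a_k,\eta_k$ on this comparison run.

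By Taylor's theorem and the lower bound on $\|\bar s\|$, the states and final pairs of the two runs have relative differences at most $\delta_k=c\|\bar x^{km}\|$. Add $\sum_{j\le k}\delta_j^2\le\alpha^2$ to the induction hypothesis. The strict margin in Step I absorbs these differences. They add $O(\alpha^2)$ to the sums in (2.15) and Step IV. So (2.8) persists and $\sum_{j\le k}R_j^2\le c$.

With $\delta_{-1}=0$, we also have
$$\|\bar x^{(k+1)m}\|\le\big(r^m+c(R_k+R_{k-1}+\delta_k+\delta_{k-1})\big)\|\bar x^{km}\|.$$
The Cauchy–Schwarz inequality gives $\|\bar x^{jm}\|\le r^{jm}\exp(c\sqrt j)\|\bar x^0\|$ for $j\le k+1$. Hence $\sum_{j\le k+1}\delta_j^2\le c\|\bar x^0\|^2$, which is at most $\alpha^2$ when $\|\bar x^0\|$ is small. The induction closes, and (2.7) follows as before. ∎

## 3. EXAMPLES

The examples below are computed analytically.

**Metropolis weights.** The complete bipartite graph $K_{5,5}$ has ten nodes and edge density about $0.56$, the values used in the experiments of [1]. Its Metropolis matrix has eigenvalues $1$, $1/6$ and $-2/3$. All five schemes therefore fall under Theorem 2.7(b). For ATC, the unstable root tends to approximately $-2.69$ as $\alpha\to0$. On the ten-node cycle we have $\lambda_n=-1/3$, and only DQN is above its threshold.

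**Faster mixing can destabilize.** Let $W=(1-\lambda)M+\lambda I$ with $0<\lambda<1$. The non-ATC scheme falls under Theorem 2.7(a) for $\lambda>\sqrt5-2$, and under Theorem 2.7(b) for $\lambda<\sqrt5-2$.

**The learned curvature is biased.** Take $n=2$, $p=1$ and $Q_{1,2}=1\pm q$, and use ATC with second eigenvalue $\lambda>0$. Then
$$K_{1,2}=1\mp\frac{\alpha\lambda q}{r-\lambda}.$$
The node with the larger local curvature learns a value below the average.

**SR1 against gradient tracking.** In Theorem 2.9, let $\bar Q$ have extreme eigenvalues $1/(2\kappa)$ and $1/2$. ATC gradient tracking with $H=I$ and stepsize $\eta$ has the eigenvalue $1-\eta/(2\kappa)$. It also has an eigenvalue $z\in(\sigma,1)$ satisfying $2(z-\sigma)^2=\eta\sigma^2(1-z)$. The product of their distances from $1$ is at most $(1-\sigma)^2/(\kappa\sigma^2)$. For every $\eta$, the spectral radius is therefore at least
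$$1-\frac{1-\sigma}{\sigma\sqrt\kappa};$$
see [8] for exact worst-case formulas.

When $\kappa=1/(1-\sigma)$, gradient tracking thus generically needs $\Omega(\kappa^{3/2})$ iterations per digit. Memoryless SR1 needs only $O(\kappa)$ near a Newton ray. This regime is reachable from $H^0=I$ and $v^0=g^0$. With identical quadratics and a common starting point on an eigenvector of $\bar Q$, the run lies on a ray after one step. Theorem 2.5 then covers all nearby starting points and linear terms.

## 4. CONCLUSIONS

The secant equation creates a feedback loop in UDOA whose gain does not vanish with the stepsize. We determined sharp thresholds for its stability and showed that the stable regime has exactly the damped Newton rate. Spacing the BFGS updates restores this rate on every connected network, without safeguards and with a stepsize independent of the condition number.

The results have three limits. Attraction under updates at every iteration is local, and the boundary case $\varrho=r$ is not decided. Failure of the matrices to settle does not imply that the iterates diverge. Finally, the rate in Theorem 2.10 is asymptotic, and we have not optimized its dependence on $n$ and $p$.

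## APPENDIX A. Analytical tools

**Lemma A.1** (Schur–Cohn–Jury criterion [15]). *Let $P(z)=a_3z^3+a_2z^2+a_1z+a_0$ be real, with $a_3>0$. Its roots all lie in the open unit disc if and only if*
$$P(1)>0,\qquad P(-1)<0,\qquad|a_0|<a_3,\qquad a_3^2-a_0^2-a_1a_3+a_0a_2>0.$$
*If its roots all lie in the closed disc, the corresponding weak inequalities hold.*

The last condition is often written as $a_3^2-a_0^2>|a_1a_3-a_0a_2|$. The other half of that inequality follows from the first three conditions.

**Lemma A.2.** *Suppose that $0\prec H\preceq\Lambda I$ and $H^{-1}\preceq\beta I$, where $\Lambda\ge1$ and $\beta\ge2$. Let $s\ne0$ and $\|y-s\|\le\eta\|s\|$ with $\eta\le1/4$. Then $s^{\sf T}y>0$, and the BFGS update satisfies*
$$\|H^+-I\|_F^2\le\|H-I\|_F^2-\frac{\|(H-I)s\|^2}{\|s\|^2}+O(\Lambda^2\eta^2),\qquad0\prec(H^+)^{-1}\preceq(\beta+3\eta^2)I,$$
*with an absolute implied constant.*

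*Proof.* Normalize $\|s\|=1$, and put $\Pi=I-ss^{\sf T}$ and $c=s^{\sf T}y\in[3/4,5/4]$. For every symmetric $E$,
$$\|Es\|^2\le\|E\|_F^2-\|\Pi E\Pi\|_F^2\le2\|Es\|^2.$$
The BFGS formula gives $\Pi H^+\Pi=\Pi H\Pi$ and $\|H^+\|=O(\Lambda)$. The secant equation gives $(H^+-I)s=H^+(s-y)$. Applying the display to $H-I$ and $H^+-I$ proves the first inequality.

For the second, let $G=H^{-1}$. The matrix $G-Gss^{\sf T}G/(s^{\sf T}Gs)$ annihilates $s$ and is bounded above by $\beta I$. The direct form of the BFGS update therefore gives
$$0\prec(H^+)^{-1}\preceq\beta\Pi+yy^{\sf T}/c.$$
For a unit vector $as+w$ with $w\perp s$, the quadratic form on the right is at most
$$\beta\|w\|^2+ca^2+2|a|\eta+\eta^2/c\le\beta\|w\|^2+2a^2+3\eta^2\le\beta+3\eta^2.\qquad∎$$
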